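# Sun Bin Watches the Races

Claude

*Autonomous unpublished manuscript*

**Introduction**

According to the legend, Sun Bin won a three-race match for General Tian Ji by sending the general's slowest horse against the King's fastest. Howard Stern turned this story into a card game, which Dana Mackenzie analyzed in [M]. A deck numbered 1 to $2N$ is dealt uniformly at random into two hands of $N$ cards. The hands are sorted and laid face down, so the players know the order within each hand and nothing more. The cards are paired into $N$ tricks, and the higher card takes each trick. Mackenzie showed that for large $N$, Sun Bin's best pairing loses about $\sqrt{N\ln N/2}$ tricks on average.

In that game no result is announced until the end. But horse races are run one after another, and Sun Bin can see who wins each of them. What is that worth to him?

In this paper, **the winner of each trick is announced before the next trick is chosen.** Face values are never shown, and each card is still played exactly once. There are no practice races, so every experiment counts toward the score.

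The natural benchmark is a clairvoyant who sees all the cards. Let $M$ be the fewest tricks that can be lost on a given deal. As Section I recalls, $M$ is the maximum of a random walk bridge, and its mean is
$$\mu_N=\frac12\left(4^N\Big/\binom{2N}{N}-1\right)=\frac{\sqrt{\pi N}-1}{2}+o(1).$$
If Sun Bin loses $L$ tricks, I call $L-M$ his *regret*.

I have not found this question in the literature. The papers [AGY] and [AGLP] choose a whole line-up in advance from given winning probabilities, and [LP] and [S] treat horses in known speed classes. Right-or-wrong feedback is a classical theme in card guessing [DG]. Odlyzko [O] searched for the maximum of a random walk, but with probes that return exact values and all cost the same. The closest work in method is [KKPS] and [KL], which search for a single unknown number when errors in one direction are expensive. Their idea of searching in phases, each ended by one expensive answer, gives a doubly logarithmic cost, and I borrow it in Section II.

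Without announcements the order of the tricks is irrelevant. With them, it matters a great deal.

**Main Theorem.** Suppose that the deal is uniformly random and the winner of each trick is announced. As $N\to\infty$:

(a) If Sun Bin chooses both cards of every trick, the least expected number of tricks he can lose is
$$\mu_N+\frac{\ln\ln N}{\ln(3/2)}+O(1).$$

(b) If the King leads his cards from best to worst and Sun Bin replies, the least expected number is
$$\mu_N+\left(\sqrt{\pi/2}\;\Gamma(5/4)+o(1)\right)N^{1/4}.$$

(c) If the King may lead in any order, adaptively and even after seeing all the cards, Sun Bin has a strategy that loses on average at most
$$\mu_N+\left(\Gamma(3/4)+o(1)\right)N^{1/4}.$$

**Comments on the Main Theorem:**

(1) In all three cases the factor $\sqrt{\ln N}$ disappears. To first order, watching the races is as good as seeing the cards.

(2) The constants in (b) and (c) are $1.136\ldots$ and $1.225\ldots$. The best-to-worst order is always available to the King. So when he leads and both sides play optimally, the expected regret has order exactly $N^{1/4}$, and asymptotically it lies between these two multiples of $N^{1/4}$. I have not determined the King's best order or its constant.

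(3) Here is where the $3/2$ comes from. Suppose Sun Bin knows $M$ to within $\Delta$ and wants to know it to within $\delta$. The walk stays within $\delta$ of its peak for about $\delta^2$ steps. So he tries $\Delta/\delta$ heights, from the top down, testing each at points $\delta^2$ apart, until he loses a trick. At each height he wastes a good card with probability about $\Delta/\delta^2$. The total waste is $\Delta^2/\delta^3$, so one lost trick takes him from $\Delta$ to about $\Delta^{2/3}$. The hard part is to show that nothing does better. The constant hidden in the $O(1)$ is large, and I have not tried to reduce it.

The rest of the paper is arranged as follows.

**I. Basic Results and the Accounting Lemma.** A trick is a yes-or-no question about a random walk, and its cost can be read from a picture.

**II. The Sweeping Strategy.** This proves the upper bound in (a).

**III. The No-Shortcuts Theorem.** This proves the lower bound in (a): each scale $\Delta,\Delta^{2/3},\Delta^{4/9},\ldots$ costs a trick.

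**IV. When the King Leads.** This proves (b) and (c).

**Bibliography.**

[AGLP] H. Aziz, J. Gan, G. Lisowski and A. Pourmiri, The team order problem: maximizing the probability of matching being large enough, arXiv:2605.21234.

[AGY] A. Assad, B. Golden and J. Yee, Scheduling players in team competitions, *Proc. Second Int. Conf. on Mathematical Modelling* (1979), Vol. I, 369–379.

[DG] P. Diaconis and R. Graham, The analysis of sequential experiments with feedback to subjects, *Ann. Statist.* 9 (1981), 3–23.

[KKPS] R. Karp, E. Koutsoupias, C. Papadimitriou and S. Shenker, Optimization problems in congestion control, *Proc. FOCS* 2000.

[KL] R. Kleinberg and T. Leighton, The value of knowing a demand curve: bounds on regret for online posted-price auctions, *Proc. FOCS* 2003.

[LP] M. Leng and M. Parlar, Game-theoretic analysis of an ancient Chinese horse race problem, *Comput. Oper. Res.* 33 (2006), 2033–2055.

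[M] D. Mackenzie, Sun Bin's legacy, arXiv:1404.1093.

[O] A. Odlyzko, Search for the maximum of a random walk, *Random Structures Algorithms* 6 (1995), 275–295.

[S] J.-J. Shu, On generalized Tian Ji's horse racing strategy, *Interdiscip. Sci. Rev.* 37 (2012), 187–193.

## I. Basic Results and the Accounting Lemma

Let Sun Bin's cards be $a_1<\dots<a_N$ and the King's be $b_1<\dots<b_N$. For $0\le t\le 2N$ put
$$S_t=\#\{i:a_i\le t\}-\#\{j:b_j\le t\}.$$
This is a uniformly random walk from 0 to 0 with steps $\pm1$. Define $M=\max_t S_t$; we will see shortly that this agrees with the Introduction. Let $\tau$ be the first time the maximum is reached. The point $(\tau,M)$ is the *peak*.

The trick $(i,j)$ plays $a_i$ against $b_j$. Its *position* is $t=i+j-1$ and its *height* is $d=i-j$. Throughout, $C$ denotes an absolute constant that may change from line to line.

**Lemma 1.1.** Either $S_t>d$, in which case $a_i\le t<b_j$ and the trick is lost, or $S_t<d$, in which case $b_j\le t<a_i$ and the trick is won.

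**Proof.** Among the lowest $i+j-1$ cards, either at least $i$ are Sun Bin's or at least $j$ are the King's, but not both. □

Call a card *low* if its face value is at most $\tau$, and *high* otherwise. If Sun Bin has $\alpha$ low cards and the King has $\beta$, then $\alpha-\beta=M$ and $\alpha+\beta=\tau$. Hence
$$2(i-\alpha)=(t-\tau)+(d-M)+1,\qquad 2(j-\beta)=(t-\tau)-(d-M)+1.\tag{1}$$
Three kinds of trick need names.

- An *overkill* plays a high card of Sun Bin's against a low card of the King's. By (1), this means $d-M>|t-\tau|$.
- A *sacrifice* plays a low card of Sun Bin's against a high card of the King's. This means $M-d>|t-\tau|$.
- A *miss* is a lost trick that is not a sacrifice.

Thus the overkills lie in a cone above the peak and the sacrifices in a cone below it.

**Lemma 1.2. (The Accounting Lemma.)** The regret $L-M$ equals the number of overkills plus the number of misses.

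**Proof.** Counting low cards shows that the sacrifices outnumber the overkills by $\alpha-\beta=M$. Every sacrifice is lost, and the other lost tricks are the misses. □

Next we need a rule that works whatever the King leads. Fix an unbounded sequence of integers $0\le d_0\le d_1\le\cdots$, and start with $d=d_0$. When the King leads $b_j$, Sun Bin *attempts* the trick with his lowest unplayed card of rank at least $j+d$. If he has no such card, he *throws* the trick with his lowest unplayed card. After each lost attempt he moves $d$ to the next term of the sequence. This combines the folklore greedy rule for visible cards with the increasing steps of the egg-dropping puzzle.

**Lemma 1.3. (The Greedy Lemma.)** Let $\rho=\min\{r:d_r\ge M\}$. For every deal and every order of leads, this rule loses at most $d_\rho+\rho$ tricks.

**Proof.** By Lemma 1.1, no attempt is lost once $d\ge M$. So at most $\rho$ attempts are lost, and $d\le d_\rho$ throughout.

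Suppose there is a throw. Let $c$ be Sun Bin's highest unplayed rank just before the last throw. His $N-c$ higher cards were all played while $a_c$ was available, so they were attempts against leads with $j+d_\rho>c$. Every throw was also made while $a_c$ was available, so its lead satisfies the same inequality. At most $N-c+d_\rho$ leads satisfy it. Hence there are at most $d_\rho$ throws. □

Taking $d_0=M$ shows that a clairvoyant can hold his losses to $M$, and Lemma 1.2 shows that he cannot do better. Taking $d_r=r$ gives $L\le 2M$ with no clairvoyance at all.

The reflection principle gives the formula of Gnedenko and Korolyuk [GK]: for $0\le m\le N$,
$$P(M\ge m)=\binom{2N}{N+m}\Big/\binom{2N}{N}=\prod_{r=1}^m\Big(1-\frac m{N+r}\Big).\tag{2}$$
Summing over $m\ge1$ gives $EM=\mu_N$.

Let $\varphi_n(p,q)$ count the nonnegative walks of $n$ steps from $p$ to $q$. Reflection also gives
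$$\varphi_n(p,q)=\frac{2^{n+1}}\pi\int_0^\pi\cos^n\theta\,\sin((p+1)\theta)\sin((q+1)\theta)\,d\theta .$$
Since $|\sin m\theta|\le\min(1,m|\sin\theta|)$, for $n\ge1$ we have
$$\varphi_n(p,q)\le C(p+1)(q+1)\,2^nn^{-3/2},\qquad \varphi_n(0,q)\le C\,2^n/n.\tag{3}$$

The last lemma of this section collects standard facts about the peak. It uses the familiar device of rotating a bridge to start at its extreme point [V].

**Lemma 1.4.**

(i) For each $t$, $P(S_t=M)=1/(N+1)$, and $P(M-S_t\le y)\le(y+1)^2/N$ for $y\ge0$.

(ii) For $s\ge1$ and $z>0$, the probability that $|S_t-S_{t'}|\ge z\sqrt{|t-t'|}$ for some distinct $t,t'$ within distance $s$ of $\tau$ is at most $Cs^3e^{-z^2/2}$.

(iii) For $1\le s\le N$ and $h\ge0$, the probability that $S_t\ge M-h$ for some $t$ with $|t-\tau|\ge s$ is at most $C(h+1)/\sqrt s+Cs/N$.

**Proof.** Rotating the steps cyclically preserves the uniform distribution. So $M-S_t$ has the same law as $M$, and (i) follows from (2).

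Given $S_x=M$, the path $n\mapsto M-S_{x+n}$, with indices mod $2N$, is a uniform Dyck path. Summing over $x$, any event for the path seen from $\tau$ has at most twice its probability for a Dyck path. Dyck paths are reversible, so it is enough to study the first half.

Let $X$ be a simple random walk from 0. By (3), a given nonnegative first half ending at $y$ has Dyck probability at most $C(y+1)2^{-N}$. Also $X_n+1$, stopped on reaching 0, is a martingale. So an event $A$ decided by a stopping time $\sigma\le N$ has Dyck probability at most
$$C\,E[X_\sigma+1;\ A,\ X\ge0\text{ on }[0,\sigma]].$$

For (ii), if a bad pair straddles $\tau$, then one of its members forms a bad pair with $\tau$. So we need only consider pairs on one side. If $s\le N$, take $\sigma=s$ and apply Hoeffding's inequality to each pair. If $s>N$, apply it directly to $X$, and pay a factor $C\sqrt N$ for conditioning on $X_{2N}=0$.

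For (iii), by (i) we have $s\le\tau\le2N-s$ except with probability $Cs/N$. The times $t$ in question then correspond to $n\in[s,2N-s]$. Stop at the first $n\in[s,N]$ with $X_n\le h$, or at $N$ if there is none. The bound becomes $C(h+1)P(X\ge0\text{ on }[0,s])\le C(h+1)/\sqrt s$. □

## II. The Sweeping Strategy

In this section and the next, Sun Bin chooses both cards of every trick.

**Theorem 2.1.** Sun Bin can achieve expected regret at most $\ln\ln N/\ln(3/2)+O(1)$.

The plan is to estimate $M$ as in Comment (3), and then to play the remaining cards greedily. We must make sure that no card is used twice, and that the experiments do not spoil the remaining hand.

Put
$$\Delta_k=2^{\lfloor(3/2)^k\rfloor+2k+1},\quad h_k=\Delta_{k-1}/2,\quad n_k=\Delta_k/h_k,\quad g_k=2^{k+3}\Delta_k,\quad s_k=n_kg_k.$$
Let $K$ be the least index with $\Delta_K\ge N$, so that $K\le\ln\ln N/\ln(3/2)+O(1)$. Choose $\theta_1,\dots,\theta_K$ independently, with $\theta_k$ uniform among the integers in $[0,g_k)$ congruent to $2^{k-1}$ mod $2^k$.

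Sun Bin keeps an estimate $D$, initially 0, and runs the following phases for $k=K,K-1,\dots,1$.

**Phase $k$.** For $r=n_k,n_k-1,\dots,1$ in turn, set $d=D+rh_k$ and play all the tricks $(j+d,j)$ with
$$j\equiv\theta_k+rg_k\pmod{s_k},\qquad 1\le j\le N-d.$$
As soon as a trick is lost, replace $D$ by $d$ and end the phase. If none is lost, leave $D$ unchanged.

**Endgame.** Treat the unplayed cards as a smaller deal, with new ranks. Play them by the Greedy Lemma with $d_r=D+r$.

The strategy is legal. In phase $k$ both $D$ and $h_k$ are multiples of $2^k$, so all ranks used are congruent to $2^{k-1}$ mod $2^k$. Thus different phases use different cards. Within a phase, the King's ranks differ by at least $g_k$ and the heights by less than $\Delta_k$, so Sun Bin's ranks are distinct too. Note also that $D\le M$ at all times, by Lemma 1.1.

**Lemma 2.2.** After the last phase, $E(M-D)=O(1)$.

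**Proof.** Let $E_k$ be the event that $S_t\le M-h_k$ for some $t\le2N$ in $[\tau,\tau+2s_k]$. The definitions give $h_k^2/s_k\ge2^{k-14}$. By Lemma 1.4(ii),
$$P(E_k)\le Cs_k^3\exp(-2^{k-16}).$$
Since $\ln(\Delta_ks_k^3)=O((3/2)^k)$, it follows that $\sum_k\Delta_kP(E_k)=O(1)$.

Suppose that $M-D\le\Delta_k$ when phase $k$ begins and that $E_k$ fails. I claim that $M-D\le2h_k=\Delta_{k-1}$ when it ends. If this is not already true, then one of the scheduled heights $d$ lies in $(M-2h_k,M-h_k]$. The positions $2j+d-1$ for this height run through a progression with difference $2s_k$, which has a term $t$ in $[\tau,\tau+2s_k]$.

As $E_k$ fails, the walk stays above $d>0$ on this interval, which therefore ends before $2N$. In particular $S_t>d$. This forces $d<t<2N-d$, which says that $1\le j\le N-d$. So this trick is on the schedule and would be lost. The phase therefore ends at a height of at least $d$, proving the claim.

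Considering the largest $k$ for which $E_k$ occurs, we find that finally $M-D\le\Delta_0+\sum_k\Delta_k\mathbf 1_{E_k}$. □

**Lemma 2.3.** Let $M'$ be the maximum of the walk of the smaller deal. Then $E(M'-M)^+=O(1)$.

**Proof.** Let $X_t$ count the tricks played in the phases that have $b_j\le t<a_i$. Only the removal of these tricks can raise the walk at $t$. So, with $y_t=M-S_t$,
$$M'-M\le\max_t(X_t-y_t).$$

Fix the deal and $t$, and let $\beta_t=\#\{j:b_j\le t\}$. A trick of phase $k$ counted by $X_t$ has $j\le\beta_t$ and $j+d>\beta_t+S_t$, where $d\le M+\Delta_k$. Hence $X_t\le\sum_kZ_k$, where $Z_k$ counts the integers congruent to $\theta_k$ mod $g_k$ in the interval $(\beta_t-y_t-\Delta_k,\beta_t]$.

Given the deal, the $Z_k$ are independent, and
$$EZ_k\le(y_t+\Delta_k+2^k)/g_k\le2^{-k-3}(y_t+2).$$
Each $Z_k$ takes at most two consecutive values, so $Ee^{Z_k}\le e^{2EZ_k}$. Therefore $E[e^{X_t}\mid\text{deal}]\le e^{(y_t+2)/4}$. By Lemma 1.4(i),
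$$Ee^{M'-M}\le\sum_{t=0}^{2N}Ee^{1/2-3y_t/4}\le C\sum_{y\ge0}(y+1)^2e^{-3y/4}=O(1).\qquad\square$$

**Proof of Theorem 2.1.** The phases lose at most $K$ tricks. By the Greedy Lemma, the endgame loses at most
$$D+2(M'-D)^+\le M+(M-D)+2(M'-M)^+.$$
Now apply Lemmas 2.2 and 2.3. □

## III. The No-Shortcuts Theorem

**Theorem 3.1. (No-Shortcuts Theorem.)** Every strategy has expected regret at least $\ln\ln N/\ln(3/2)-O(1)$.

**Sketch of Proof.** At each scale, one of three things almost always happens. Sun Bin may lose a trick at a distance from the peak characteristic of that scale, which is a miss. He may descend toward the peak through a long series of wins. Or he may never come near the peak, in which case he mishandles all the cards next to it.

The second case is the delicate one, because a long descent may be free on the deal at hand. But we can slide the peak sideways, underneath the descending tricks, without changing any result he has heard. On the resulting deals he pays heavily in overkills.

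**Notation.** A randomized strategy is a mixture of deterministic ones, so fix a deterministic strategy. Extend it in any legal way to impossible sequences of results. In this section the scales are slightly different:
$$\Delta_k=2^{\lfloor(3/2)^k\rfloor-15k}.$$
Let $k_0$ be a large absolute constant, and let $K$ be the largest index with $\Delta_K\le N^{1/4}$. Then $K\ge\ln\ln N/\ln(3/2)-O(1)$.

Fix $k\in[k_0,K]$ and write $\Delta=\Delta_k$, $\delta=\Delta_{k-1}$, $z=2^k$. We need three widths, four heights and a count:
$$\ell=\Delta^2,\qquad W=z^6\delta^2,\qquad w=\delta^2,$$
$$H=z\Delta,\qquad y=\Delta/z^5,\qquad h=z^4\delta,\qquad\eta=2z\delta,\qquad n=y/h.$$
The ratio $\Delta^2/\delta^3$ equals $z^{15}$ up to a bounded factor, and $z=\Delta^{o(1)}$ as $k\to\infty$. So if $k_0$ is large, all these quantities are integers, and each of
$$\eta,\ h,\ y,\ H,\ w,\ W,\ \ell/z$$
is at most one hundredth of the next. Moreover
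$$ny=\frac{\Delta^2}{z^{14}\delta^3}\,w\ge10w.\tag{4}$$

Let $u=\ell\lfloor\tau/\ell\rfloor$. Call the deal *good* if the following hold.

- (G1) $u+\ell\le2N$ and $\ell/z\le\tau-u\le\ell-\ell/z$.
- (G2) $|S_t-S_{t'}|\le z\sqrt{|t-t'|}$ whenever $t,t'$ are within $\ell$ of $\tau$.
- (G3) $S_t<M-2\eta$ whenever $|t-\tau|\ge W$.

By the three parts of Lemma 1.4, the deal is good with probability at least $1-C/z$. On a good deal the walk varies by at most $H$ on $[u,u+\ell]$, and
$$M-h\le S_t\le M\quad\text{for }|t-\tau|\le W.\tag{5}$$

The *exterior* of the deal consists of $u$ and the values $S_t$ for $t\notin(u,u+\ell)$. Our first lemma says that the exterior does not locate the peak.

**Lemma 3.2.** Let $\mathcal E\subset\mathbb Z^2$ depend only on the exterior and always have at most $A$ points. Then
$$P\big(\text{the deal is good and }(\tau,M)\in\mathcal E\big)\le Cz^4A/\Delta^3.$$

**Proof.** We count these deals. There are at most $2N/\ell$ choices of $u$. Read the exterior cyclically from $u+\ell$ around to $u$. Along it, $S_{u+\ell}+H-S$ is a nonnegative walk of $2N-\ell$ steps, from $H$ to a point of $[0,2H]$. By (3) there are at most $CH^32^{2N-\ell}N^{-3/2}$ such walks.

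Given the exterior, there are at most $A$ choices of the peak. Given the peak, $M-S$ forms two nonnegative walks running outward from $\tau$ to known endpoints at $u$ and $u+\ell$. By (3) and (G1), the number of choices for these is at most
$$\frac{C2^\ell}{(\tau-u)(u+\ell-\tau)}\le\frac{Cz2^\ell}{\ell^2}.$$
Multiply these counts and divide by $\binom{2N}N$. □

The *box* consists of the tricks with $u<t<u+\ell$ and $|d-S_u|\le2H$. We now hold a *rehearsal* of the strategy. A trick with $t\notin(u,u+\ell)$ receives its true result. Any other trick is declared lost if $d<S_u-2H$, and won otherwise.

Let $\mathcal L$ be the list of box tricks played in the rehearsal, in order. It depends only on the exterior. On a good deal, the real game follows the rehearsal up to and including the choice of the first box trick that is really lost.

Here are the three cases from the sketch, as events in the real game.

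- $A_k$: Some lost trick has $w<|t-\tau|\le\ell$ and $|d-M|\le|t-\tau|/2$.
- $B_k$: The deal is good, and at some moment two things are true. At least $n$ tricks with $|t-\tau|\le w$ and $y\le d-M\le2H$ have been played. No trick with $|t-\tau|\le W$ and $|d-M|\le2h$ has yet been played.
- $V_k$: The deal is good, and no trick with $|t-\tau|\le w$ and $|d-M|\le h$ is ever played.

**Lemma 3.3.** $P(A_k\cup B_k\cup V_k)\ge1-C/z$.

**Proof.** Say that a member of $\mathcal L$ is *near* $x$ if $|t-x|\le w$. If at least $n$ members are near $x$, cut the list just after the $n$-th of them. Let $d_x$ be the least height in this initial segment among members with $|t-x|\le W$.

Let $\mathcal E$ consist of the points $(x,m)$ with $u<x<u+\ell$ and $S_u\le m\le S_u+H$ that satisfy one of the following.

- (E1) The first member of $\mathcal L$ with $|t-x|\le W$ and $d\le m-h$ exists and is near $x$.
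- (E2) One of the first $n$ members near $x$ has $|d-m|\le h$.
- (E3) $d_x$ is defined and $m-h<d_x<m+y$.

Fix $m$, and suppose two different members arise in (E1), the later one for the point $x$. The earlier one is more than $W$ from $x$, so their positions differ by more than $W-w$. Hence (E1) contributes at most $(H+1)(2w+1)(1+\ell/(W-w))$ points. Conditions (E2) and (E3) contribute at most $\ell n(2h+1)$ and $\ell(y+h)$ points. So $|\mathcal E|\le C\Delta^3/z^5$. By Lemma 3.2, with probability at least $1-C/z$ the deal is good and $(\tau,M)\notin\mathcal E$.

Assume this, and assume that $A_k$ and $V_k$ fail. We must show that $B_k$ holds. Since $V_k$ fails, the real game has a first box trick $q$ with $|t-\tau|\le w$ and $d\le M+h$.

A lost box trick before $q$ would have $d<M$, and hence $|t-\tau|>w$. It would also have $|d-M|\le3H\le w/2$, so $A_k$ would hold. Therefore all box tricks before $q$ are won, and the real game follows the rehearsal through the choice of $q$. By (5),
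$$\text{every member of $\mathcal L$ before $q$ with $|t-\tau|\le W$ has $d>M-h$.}\tag{6}$$

Since (E1) fails at the peak, (6) shows that $q$ has height greater than $M-h$. Since (E2) fails, at least $n$ members near $\tau$ come before $q$. So $d_\tau$ is defined, and it exceeds $M-h$ by (6). Since (E3) fails, $d_\tau\ge M+y$.

Finally, every trick with $|t-\tau|\le W$ and $|d-M|\le2h$ lies in the box. Thus $B_k$ holds at the moment just after the $n$-th member near $\tau$ is played. □

**Lemma 3.4. (Sliding the Peak.)** Let $O_k$ be the number of overkills with $y/2\le d-M\le3H$. Then $EO_k\ge2P(B_k)$.

**Proof.** Take a deal $S$ in $B_k$ and an integer $v$ with $|v|\le2w$. Form a new deal $S^v$ by rotating the $2W$ steps of the window $[\tau-W,\tau+W]$ cyclically, $v$ places to the right.

The main part of the window moves horizontally by $v$ and vertically by some $c$. By (G2), $|c|\le z\sqrt{2w}\le\eta$. The $|v|$ steps that wrap around stay within $\eta$ of the value of $S$ at an end of the window. By (G3), those steps and everything outside the window lie strictly below $M-\eta$. So the peak of $S^v$ is $(\tau+v,M+c)$. In particular, for fixed $v$ the map $S\mapsto S^v$ is one-to-one on $B_k$, since we can recover $\tau$ and rotate back.

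Inside the window, both walks stay within $2h$ of $M$, by (5). Outside it they agree. Hence the two deals give the same results up to the moment specified in $B_k$. The $n$ tricks described there are therefore played on $S^v$ as well.

Such a trick has $y-\eta\le d-(M+c)\le3H$. So it is counted by $O_k(S^v)$ whenever $|t-\tau-v|\le y/2$, which happens for at least $y$ of the allowed values of $v$. All deals are equally likely, so
$$(4w+1)\,EO_k\ge\sum_{|v|\le2w}E\big[O_k(S^v);B_k\big]\ge ny\,P(B_k).$$
Now use (4). □

**Lemma 3.5.** On $V_k$, each of the $\delta$ tricks with $\beta-\delta<j\le\beta$ is an overkill or a miss.

**Proof.** By (G2), the King holds at least $(w-z\delta)/2\ge\delta$ of the face values in $(\tau-w,\tau]$. So $b_j>\tau-w$ for these $j$.

Since $b_j$ is low, its trick is not a sacrifice. If it is neither a miss nor an overkill, then it is won with $i\le\alpha$. Lemma 1.1 and (5) give
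$$\tau-w<b_j\le t<a_i\le\tau,\qquad M-h\le S_t<d<M+\delta.$$
This contradicts $V_k$. □

**Proof of the No-Shortcuts Theorem.** It remains to add up the scales without counting any trick twice. A trick witnessing $A_k$ is a miss. Witnesses for different $k$ are distinct, because $\Delta_{k-1}^2<|t-\tau|\le\Delta_k^2$. By (1), such a witness has
$$|j-\beta|\ge\Delta_{k-1}^2/4-1/2\ge\Delta_{k-1}.$$
The height ranges defining the $O_k$ are also disjoint for different $k$.

Let $\kappa$ be the largest $k\in[k_0,K]$ for which $V_k$ holds, or 0 if there is none. Let $J$ count the $k\in[k_0,K]$ with $k>\kappa$ for which $A_k$ holds. The Accounting Lemma gives
$$L-M\ge J+\sum_kO_k\qquad\text{and}\qquad L-M\ge J+2\kappa.$$
For the second inequality, if $\kappa>0$ then Lemma 3.5 supplies $\Delta_{\kappa-1}\ge2\kappa$ overkills or misses. They have $|j-\beta|<\Delta_{\kappa-1}$, so none of them is among the $J$ witnesses.

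Averaging the two inequalities,
$$L-M\ge J+\kappa+\tfrac12\sum_kO_k\ge\sum_{k=k_0}^K\big(\mathbf 1_{A_k\cup V_k}+\tfrac12O_k\big).$$
By Lemmas 3.3 and 3.4, the $k$-th term has expectation at least $1-C2^{-k}$. Thus $E(L-M)\ge K-O(1)$. □

Theorems 2.1 and 3.1 together prove part (a) of the Main Theorem.

## IV. When the King Leads

When the King controls the order, Sun Bin may not be able to survey the whole walk before committing himself. He can still raise his estimate of $M$ in steps. Short steps cause many misses, while long steps overshoot. We first balance these costs for an arbitrary order.

**Proof of part (c).** Apply the Greedy Lemma with $d_r=\lceil(9Nr^2/4)^{1/3}\rceil$. Whatever the King does, the regret is at most $\rho+(d_\rho-M)$.

By (2), $P(M=m)=\frac{2m+1}{N+m+1}P(M\ge m)$. Write $m=x\sqrt N$. Uniformly for $x$ in compact subsets of $(0,\infty)$, we have $P(M=m)\sim2xe^{-x^2}/\sqrt N$, and the interval $(d_{r-1},d_r]$ containing $m$ has length asymptotic to $N^{1/4}x^{-1/2}$. For all $1\le m\le N$, these two quantities are at most $Cxe^{-x^2/2}/\sqrt N$ and $CN^{1/4}x^{-1/2}$, which controls the tails.

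Now $\rho\le\frac23M^{3/2}N^{-1/2}+1$, and the overshoot averages asymptotically half an interval. So, up to errors $o(N^{1/4})$,
$$E\rho\le N^{1/4}\int_0^\infty\tfrac23x^{3/2}\,2xe^{-x^2}dx,\qquad E(d_\rho-M)=N^{1/4}\int_0^\infty\tfrac12x^{-1/2}\,2xe^{-x^2}dx.$$
Each integral equals $\frac12\Gamma(3/4)$. □

For the rest of the section the King leads from best to worst, so that trick number $n$ uses $b_j$ with $j=N+1-n$. Put $Y_0=0$ and
$$Y_n=n-\#\{i:a_i>b_j\}=S_{b_j-1}.$$
A reply of height $d$ uses Sun Bin's $(n-d)$-th best card, so it loses exactly when $Y_n>d$. Also $Y_{n+1}\le Y_n+1$ and $\max_n Y_n=M$.

For $1\le m\le M$, let $\nu_m$ be the first $n$ with $Y_n=m$. Below the King's $\nu_m$-th lead lie $N-\nu_m$ of his cards and $N-\nu_m+m$ of Sun Bin's, in uniformly random order. By the ballot theorem,
$$\lambda_m:=P(M=m\mid Y_1,\dots,Y_{\nu_m})=\frac{m+1}{N-\nu_m+m+1}.$$
These numbers increase with $m$ and lie in $[1/N,1]$. If $\xi_m$ is determined by $Y_1,\dots,Y_{\nu_m}$, then
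$$E[\xi_M;M\ge1]=E\sum_{m=1}^M\lambda_m\xi_m.\tag{7}$$

Heuristically, a step of length $s$ costs one miss plus about $\lambda s^2/2$ in expected overshoot. The best cost per level is then $\sqrt{2\lambda}$, attained at $s=\sqrt{2/\lambda}$. This suggests that the answer is
$$Q_N=E\sum_{m=1}^M\sqrt{2\lambda_m}.$$

**Lemma 4.1.** $Q_N\sim\sqrt{\pi/2}\;\Gamma(5/4)\,N^{1/4}$, and $\sqrt N\lambda_M$ converges in distribution.

**Proof.** The number $N-\nu_M+M$ counts Sun Bin's cards up to the last maximum of $S$. The classical joint limit law for the location and value of the maximum of a bridge [Vi] states that
$$\Big(\frac{N-\nu_M+M}N,\ \frac M{\sqrt N}\Big)\ \Rightarrow\ \big(\theta,\ \sqrt{2\theta(1-\theta)}\,\chi\big).$$
Here $\theta$ is uniform on $(0,1)$, and $\chi$ is the length of an independent standard Gaussian vector in $\mathbb R^3$. (The event $M=0$ has vanishing probability.) This gives the second claim.

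By (7), $Q_N=E[\sqrt{2/\lambda_M};M\ge1]$. Lemma 1.4(i) gives $E[1/(M+1)]=O(N^{-1/2})$, so $N^{-1/4}\sqrt{2/\lambda_M}$ has bounded second moment. We may therefore pass to the limit:
$$\frac{Q_N}{N^{1/4}}\to2^{1/4}\,E\Big[\Big(\frac\theta{1-\theta}\Big)^{1/4}\Big]E\big[\chi^{-1/2}\big]=2^{1/4}\cdot\frac{\pi\sqrt2}4\cdot\frac{2^{-1/4}\Gamma(5/4)}{\Gamma(3/2)}=\sqrt{\frac\pi2}\,\Gamma(5/4).\qquad\square$$

**Proposition 4.2. (Upper Bound.)** Against the best-to-worst order, Sun Bin can achieve expected regret at most $Q_N+o(N^{1/4})$.

**Proof.** Fix $\varepsilon\in(0,1)$. Let $s(\lambda)$ be $\sqrt{2/\lambda}$, clipped to the interval $[N^{1/5},N^{1/4}/\varepsilon]$ and rounded up.

Sun Bin attempts every trick with his best remaining card, except when he is throwing, for which he uses his worst. After $T$ throws, an attempt has height $T$. When he loses an attempt on trick $n$, he sets $m=T+1$ and $\lambda=(m+1)/(N-n+m+1)$. He then throws the next $s(\lambda)$ tricks, or as many as remain.

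Put $m_1=1$, and $m_{c+1}=m_c+s(\lambda_{m_c})$ as long as $m_c\le M$. Let $F$ count the $c$ with $m_c\le M$. Call $[m_c,m_{c+1})$ a *cycle*, and for $m$ in it let $e_m=m_{c+1}-1-m$.

The chance that the King holds $N^{1/5}$ consecutive face values is smaller than any power of $1/N$, so we may ignore such deals. On all other deals, $Y$ cannot rise at every trick of a full block of throws. By induction, the $c$-th lost attempt is then exactly trick $\nu_{m_c}$. Hence $L-M\le F+e_M$, where $e_0=0$.

Since $s(\lambda_m)$ is nonincreasing in $m$,
$$F\le1+\sum_{m=1}^M\frac1{s(\lambda_m)}\le1+\sum_{m=1}^M\sqrt{\lambda_m/2}+\frac{\varepsilon M}{N^{1/4}}.$$
Thus $EF\le Q_N/2+C\varepsilon N^{1/4}+1$.

Let $\bar\lambda=2N^{-2/5}$. By Lemma 4.1, $P(\lambda_M>\bar\lambda)\to0$. So by (7),
$$Ee_M\le o(N^{1/4})+E\sum_{m\le M,\ \lambda_m\le\bar\lambda}\lambda_me_m.$$
There are $O(\varepsilon^{-1}\ln N)$ cycles within which $\lambda_m$ grows by a factor greater than $1+\varepsilon$. Each contributes $O(\varepsilon^{-2}N^{1/10})$ to the sum.

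Any other cycle that contributes starts with some $\lambda\le\bar\lambda$, so its length $s$ is at most $\sqrt{2/\lambda}+1$. It contributes at most $(1+\varepsilon)\lambda s(s-1)/2\le1+\varepsilon+o(1)$. Therefore
$$E(L-M)\le(2+\varepsilon+o(1))EF+o(N^{1/4})\le Q_N+C\varepsilon N^{1/4}+o(N^{1/4}).$$
Since $\varepsilon$ is arbitrary, the proposition follows. □

Could Sun Bin do better by probing with cards from the middle of his hand, or by spreading out his throws? To rule this out I will use the FKG inequality [FKG], in the following form. Under the uniform distribution on a finite distributive lattice, any two nonincreasing functions $f,g$ satisfy $E[fg]\ge Ef\,Eg$.

**Proposition 4.3. (Lower Bound.)** Against the best-to-worst order, every strategy has expected regret at least $Q_N-o(N^{1/4})$.

**Proof.** Again we may fix a deterministic strategy. Let $H=N^{3/5}$, and let $G$ be the event that $|S_t|<H$ for all $t$. By (2), $P(G^c)\le2\exp(-N^{1/5}/2)$.

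In this proof a *throw* is any trick of height less than $-H$. Any other trick is an *attempt*, and a lost attempt is a *failure*. On $G$ every throw is lost.

For $1\le m\le M$, let $F_m$ count the failures among the tricks numbered at most $\nu_m-2H$, and put $F_0=0$. Let $r_m$ count the levels $m'\in(m,M]$ for which no failure occurs among the tricks in $(\nu_m,\nu_{m'}]$.

**Step 1.** I claim that
$$E(L-M)\ge EF_M+E\sum_{m=1}^M\lambda_mr_m-o(1).\tag{8}$$
In words, if Sun Bin is prepared to survive $r_m$ further levels, then he pays for them when they do not come.

Fix $m$ and condition on $Y_1,\dots,Y_{\nu_m}$. The sequence $(n-Y_n)_{\nu_m<n\le N}$ is then uniform among the nondecreasing integer sequences with values in $[\nu_m-m,N]$. So the possible continuations of $Y$ are equally likely, and they form a distributive lattice under the coordinatewise order.

Rehearse the strategy after trick $\nu_m$, declaring every attempt won and every throw lost. Let $\sigma$ be the number of the first rehearsed attempt that would really be lost, or $N+1$ if there is none. Let $\Lambda$ be the number of losses through trick $\nu_m$, plus the number of rehearsed throws before $\sigma$.

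Raising $Y$ can only make $\sigma$ earlier. So $\Lambda$ is a nonincreasing function of $Y$, as is $\mathbf 1_{M=m}$. Since $F_m$ is fixed by the conditioning, FKG gives
$$E[\Lambda-m-F_m;\ M=m]\ge E[\lambda_m(\Lambda-m-F_m);\ M\ge m].\tag{9}$$

On $G$, the real game follows the rehearsal until $\sigma$, which is the first failure after $\nu_m$. So $L\ge\Lambda$, and $n:=\nu_{m+r_m}$ is less than $\sigma$.

Exactly $n-m-r_m$ of Sun Bin's cards beat the King's $n$-th lead. Every win among the first $n$ tricks used one of these cards. So did each of the $F_m$ early failures. Indeed, a failure of height $d$ on trick $n'\le n-2H$ used his $(n'-d)$-th best card, and $n'-d\le n-H<n-Y_n$.

Thus at most $n-m-r_m-F_m$ of the first $n$ tricks were won, and so $\Lambda\ge m+r_m+F_m$ on $G$. Insert this on the right of (9), insert $L\ge\Lambda$ on the left, and sum over $m$. The event $G^c$ contributes $O(N^2P(G^c))=o(1)$. This proves (8).

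**Step 2.** Let $M^-$ count the levels $m\ge1$ with $\nu_m\le\nu_M-2H$. Fix $\varepsilon\in(0,1)$ and divide the levels $1,\dots,M^-$ into runs. We break between $m$ and $m+1$ if a failure occurs in $(\nu_m,\nu_{m+1}]$, or if $\lambda$ crosses a power of $1+\varepsilon$. There are at most $F_M+O(\varepsilon^{-1}\ln N)$ runs.

Consider a run of $s$ levels on which $\lambda_m$ starts at the value $\lambda$. Its numbers $r_m$ are at least $s-1,s-2,\dots,0$. Summing over the run,
$$1+\sum\lambda_m\big(r_m+\tfrac12\big)\ge1+\frac{\lambda s^2}2\ge s\sqrt{2\lambda}\ge(1+\varepsilon)^{-1/2}\sum\sqrt{2\lambda_m}.$$
By (7), $E\sum_{m\le M}\lambda_m\le1$. Adding over the runs and using (8), we obtain
$$E(L-M)\ge(1+\varepsilon)^{-1/2}\,E\sum_{m=1}^{M^-}\sqrt{2\lambda_m}-O(\varepsilon^{-1}\ln N).$$

**Step 3.** It remains to restore the levels above $M^-$. If $M\ge1$, then $Y$ climbs from $M^-+1$ to $M$ in fewer than $2H$ tricks. These span at most $4H$ steps of $S$. Hoeffding's inequality, with a union bound over all such intervals, gives $E(M-M^-)=O(\sqrt{H\ln N})=o(\sqrt N)$. By Cauchy–Schwarz and $E\sum\lambda_m\le1$,
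$$E\sum_{M^-<m\le M}\sqrt{2\lambda_m}\le\sqrt{2E(M-M^-)}=o(N^{1/4}).$$
Letting $\varepsilon\to0$ finishes the proof. □

Lemma 4.1 and Propositions 4.2 and 4.3 prove part (b), which completes the proof of the Main Theorem.

**Remark.** The $N^{1/4}$ in part (b) is the price of hearing only who won. If the cards were turned face up after each trick, Sun Bin would know $Y_{n-1}$ before trick $n$. He could throw whenever his number of throws so far was at most $Y_{n-1}$, and otherwise play his best card. He would never lose an attempt and would throw at most $M+1$ tricks, so his regret would be at most 1.

**Bibliography.**

[FKG] C. Fortuin, P. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, *Comm. Math. Phys.* 22 (1971), 89–103.

[GK] B. Gnedenko and V. Korolyuk, On the maximum discrepancy between two empirical distributions, *Dokl. Akad. Nauk SSSR* 80 (1951), 525–528.

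[V] W. Vervaat, A relation between Brownian bridge and Brownian excursion, *Ann. Probab.* 7 (1979), 143–149.

[Vi] I. Vincze, Einige zweidimensionale Verteilungs- und Grenzverteilungssätze in der Theorie der geordneten Stichproben, *Publ. Math. Inst. Hungar. Acad. Sci.* 2 (1957), 183–209.
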